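# SETS OF DIVERGENCE AND SHARP MIXING RATES FOR SAMPLE CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

**Summary.** Yoshihara stated Bahadur-type representations with remainder $O(n^{-3/5}\log n)$ for nearest-neighbor and kernel estimators of a conditional quantile, assuming mixing covariates and conditionally mixing responses. We show that his hypotheses, as stated, give a remainder $o(1)$ at almost every point, and that this is best possible. With all mixing coefficients zero, the estimators can diverge on any given null set and be arbitrarily slow at every point. Strong consistency at almost every point, uniformly in $n^\varepsilon\le k\le o(n)$, holds for every stationary ergodic sequence of real pairs with a density whose covariates alone satisfy $\sum\beta(n)/n<\infty$. For this range of $k$ the series condition cannot be weakened.

*2020 Mathematics Subject Classification:* Primary 62G05; Secondary 62G20, 60F15, 37A30.

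*Key words and phrases:* Conditional quantile, conditional mixing, Bahadur representation, set of divergence, entropy, strong maximal function.

## 1. Introduction

Consider a strictly stationary sequence of real pairs $(X_i,Z_i)$ and the problem of estimating the $p$-quantile of $Z$ given $X=x_0$. Yoshihara [17] extended the Bahadur-type representations of Bhattacharya and Gangopadhyay [3] to dependent data under a distinctive assumption: $\{X_i\}$ is mixing, and $\{Z_i\}$ is mixing conditionally on the whole sequence $\{X_i\}$. Later work, such as [11], assumes instead that the pairs are mixing and have bounded joint densities.

Strong consistency of local averages at almost every $x_0$ is known for independent pairs (Devroye [6]; Greblicki, Krzyżak and Pawlak [8]) and for mixing pairs (Irle [9]). For ergodic pairs, Yakowitz, Györfi, Kieffer and Morvai [16] constructed a pointwise consistent estimator which needs a known Lipschitz constant. Nobel [13] showed that no regression estimator is consistent for all ergodic pairs.

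Here we determine how much conditional mixing gives. Examples show that it gives no rate at any point, and no consistency at a prescribed point for any estimator. A matching theorem shows that, when the pairs are ergodic and the covariates mix at a logarithmic rate, the sample conditional quantiles diverge only on a null set. Further examples show that the mixing rate in that theorem is sharp.

## 2. The main results

Throughout, $\{(X_i,Z_i):i\in\mathbb Z\}$ is strictly stationary, and its generic term $(X,Z)$ has a density. We write $f,F$ for the density and distribution function of $X$, and $g(\cdot|x),G(\cdot|x)$ for those of $Z$ given $X=x$. "Almost every $x_0$" refers to the law of $X$. Fix $0<p<1$, and put $G=G(\cdot|x_0)$, $g=g(\cdot|x_0)$ and $\theta=G^{-1}(p)$. Let $\mathcal M_a^b(X)=\sigma(X_a,\dots,X_b)$ and $\mathcal X=\mathcal M_{-\infty}^\infty(X)$. The hypotheses of [17] are as follows.

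**Condition I.** $f(x_0)>0$, and near $x_0$ the derivative $f''$ exists with $f''(x)-f''(x_0)=O(|x-x_0|)$.

**Condition II.** $g(\theta)>0$. Near $(x_0,\theta)$, the derivatives $g_z,g_{xx},G_{xx}$ exist, the functions $g_z(z|x),g_x(z|x_0),g_{xx}(z|x_0)$ are bounded, and $g_{xx}(z|x),G_{xx}(z|x)$ differ from their values at $x=x_0$ by $O(|x-x_0|)$, uniformly in $z$.

**Condition III.** For some $\beta(n)\downarrow0$ with $\sum n^2\beta^{1/5}(n)<\infty$, both of the variables

$$\sup_{B\in\mathcal M_n^\infty(X)}|P(B|\mathcal M_{-\infty}^0(X))-P(B)|,\qquad \sup_{D\in\mathcal M_n^\infty(Z)}|P(D|\mathcal M_{-\infty}^0(Z)\vee\mathcal X)-P(D|\mathcal X)| \tag{2.1}$$

have expectation at most $\beta(n)$.

**Condition IV.** For some $\phi(n)\downarrow0$ with $\sum n^2\phi^{1/5}(n)<\infty$, both variables in (2.1) are at most $\phi(n)$ a.s.

Let $Y_{n,1}\le\dots\le Y_{n,n}$ be the ordered values of $Y_i=|X_i-x_0|$, $1\le i\le n$, with ties broken by any measurable rule. Let $Z_{n,i}$ be the corresponding responses. The empirical distribution function of $Z_{n,1},\dots,Z_{n,k}$ is $\hat G_{n,k}$, and their $[kp]$th order statistic is the nearest-neighbor estimator $\hat\theta_{n,k}$. The kernel estimator is $\tilde\theta_{n,h}=\hat\theta_{n,K_n(h)}$, where $K_n(h)=\#\{1\le i\le n:Y_i\le h/2\}$.

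Let $G^*(z|y)$ be the average of $G(z|x_0\pm y)$ with weights proportional to $f(x_0\pm y)$, and let $Z_{n,i}^*=G^{-1}(G^*(Z_{n,i}|Y_{n,i}))$. Put

$$\Lambda_{n,k}=\frac1{kg(\theta)}\sum_{i=1}^k\{1(Z_{n,i}^*>\theta)-(1-p)\},\qquad \rho=-\frac{f(x_0)G_{xx}(\theta|x_0)+2f'(x_0)G_x(\theta|x_0)}{24f^3(x_0)g(\theta)}.$$

The Bahadur remainders are

$$R_{n,k}=\hat\theta_{n,k}-\theta-\rho\,(k/n)^2-\Lambda_{n,k},\qquad R_{n,h}^*=\tilde\theta_{n,h}-\theta-\rho f^2(x_0)h^2-\Lambda_{n,[nhf(x_0)]}.$$

For fixed $0<a<b$ and $0<c<d$, let $I_n=\{k:[an^{4/5}]\le k\le[bn^{4/5}]\}$ and $J_n=[cn^{-1/5},dn^{-1/5}]$. Theorems 1 and 2 of [17] assert that the remainders are a.s. $O(n^{-3/5}\log n)$, uniformly on $I_n$ and $J_n$.

Let $\mathcal C$ be the class of stationary sequences such that the $X_i$ are independent and uniform on $(0,1)$, the $Z_i$ are conditionally independent given $\mathcal X$, and $(X,Z)$ has a positive $C^\infty$ density on $[0,1]^2$. Every member satisfies Conditions I and II at all $x_0\in(0,1)$, and Conditions III and IV with $\beta=\phi=0$.

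**Theorem 1.** *Let $\mathcal N\subset(0,1)$ be Lebesgue null, and let $0<r_n\to0$. There is a member of $\mathcal C$ for which $(X,Z)$ is uniform on the unit square, $\{Z_i\}$ is also i.i.d., and*

$$\limsup_{n\to\infty}\ \min_{k\in I_n}|R_{n,k}|\ge\tfrac12\min(p,1-p)\quad\text{a.s., for every }x_0\in\mathcal N, \tag{2.2}$$

$$\lim_{n\to\infty}\ r_n^{-1}\min_{k\in I_n}|R_{n,k}|=\infty\quad\text{a.s., for every }x_0\in(0,1). \tag{2.3}$$

*Both assertions also hold for $\hat\theta_{n,k}-\theta$ and, with the infimum over $h\in J_n$, for $R_{n,h}^*$ and $\tilde\theta_{n,h}-\theta$.*

A different estimator does not help at a prescribed point.

**Theorem 2.** *Fix $x_0\in(0,1)$, and let $\tau_n$ be any measurable function of the first $n$ pairs. There is a member of $\mathcal C$ for which $\tau_n$ does not converge to $\theta$ in probability.*

The converse to Theorem 1 uses only the nonincreasing coefficient

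$$\beta_1(n)=E\sup_{B\in\sigma(X_n)}|P(B|\mathcal M_{-\infty}^0(X))-P(B)|.$$

It involves the covariates alone and is at most their absolute regularity coefficient.

**Theorem 3.** *Let $\{(X_i,Z_i)\}$ be ergodic. Let $m_n$ be nondecreasing positive integers, let $k_n\le k_n'=o(n)$, and suppose that*

$$\sum_n\frac{\beta_1(m_n)}n<\infty,\qquad \frac{k_n}{m_n\log\log n}\to\infty. \tag{2.4}$$

*Then, for almost every $x_0$,*

$$\max_{k_n\le k\le k_n'}\ \sup_z|\hat G_{n,k}(z)-G(z|x_0)|\to0\quad\text{a.s.} \tag{2.5}$$

*At almost every $x_0$ where the $p$-quantile is unique, $\hat\theta_{n,k}$ and $\tilde\theta_{n,h}$ converge a.s. to $\theta$, uniformly for $k$ and $nh$ in $[k_n,k_n']$.*

If $\sum\beta_1(n)/n<\infty$, one may take $k_n=n^\varepsilon$ and $m_n=\lceil n^{\varepsilon/2}\rceil$. For i.i.d. covariates, (2.4) with $m_n=1$ reads $k_n/\log\log n\to\infty$. This is the condition that Devroye [6] found to be sharp when the pairs themselves are i.i.d.

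**Corollary.** *Suppose that Condition III holds, or only that the pairs are ergodic and $\sum\beta_1(n)/n<\infty$. At almost every $x_0$ where Conditions I and II hold,*

$$\max_{k\in I_n}|R_{n,k}|+\sup_{h\in J_n}|R_{n,h}^*|\to0\quad\text{a.s.} \tag{2.6}$$

*Hence, for $\mathcal N\subset(0,1)$, some member of $\mathcal C$ violates (2.6) at every point of $\mathcal N$ if and only if $\mathcal N$ is Lebesgue null.*

Call a sequence *$\gamma$-regular* if each $Z_i$ is independent of $\mathcal X$, and if the absolute regularity coefficient of the pairs and both expectations in (2.1) are at most $\gamma(n)$.

**Theorem 4.** *Let $\gamma(n)\downarrow0$ with $\sum\gamma(n)/n=\infty$, and let $A>0$. In each of the following cases there is an ergodic sequence with the stated property and with $(X,Z)$ uniform on the unit square, such that for every $x_0\in(0,1)$ the set of limit points of $\hat\theta_{n,k_n}$ is a.s. all of $[0,1]$.*

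(i) *The sequence is $\gamma$-regular, and $k_n$ is a suitable nondecreasing sequence with $k_n=n^{4/5+o(1)}$.*

(ii) *$\beta_1(n)\le\gamma(n)$, and $k_n=[n^{4/5}]$.*

(iii) *The sequence is $O(n^{-1/A})$-regular, and $k_n=[(\log n)^A]$.*

In particular, by Theorem 3 and (iii), the rate $\beta(n)=O(n^{-\alpha})$ guarantees strong consistency almost everywhere with $[(\log n)^A]$ neighbors if and only if $A\alpha>1$.

**Remark 1.** The proof of Lemma 7 in [17] identifies the law of $Z_i$ given $\mathcal X$ with its law given $Y_i$. Conditions III and IV do not imply this. The text of [17] also treats the pairs as absolutely regular, which is not one of the numbered conditions. Theorems 1 and 2 concern the conditions as stated, without these two additions.

**Remark 2.** The example in Theorem 4(ii) is not claimed to be absolutely regular. We do not decide whether an absolutely regular design needs the series condition when $k$ is confined to $I_n$.

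**Remark 3.** Assertion (2.2) parallels the theorem of Kahane and Katznelson [10] on Fourier series, and (2.3) parallels Krengel's [12] on slow ergodic averages. Theorem 2 uses a diagonal argument of the kind found in [13]. The series $\sum\beta(n)/n$ occurs in Berbee's strong law [2]. Repeating observations to obtain extremal mixing sequences is a familiar device; see [7].

## 3. Preliminaries

Lemmas 1–6 lead to Theorem 3, whose hypotheses are assumed in them. A local average is an average over a rectangle in the time–covariate strip. From the rectangles with a wrong average we select a sparse family. This family has small entropy, so it cannot be well correlated with the positions of the covariates, and it must therefore have small area.

Put $U_i=F(X_i)$, which is uniform. Let $\zeta_i=1(Z_i\le z)$ for a fixed $z\le\infty$, and let $\mu(u)=E(\zeta_0|U_0=u)$. On $\mathbb Z\times[0,1)$, the symbol $|\cdot|$ and unmarked integrals refer to counting measure times Lebesgue measure. Define the random signed measure

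$$\sigma(\Gamma)=\sum_i\zeta_i1((i,U_i)\in\Gamma)-\int_\Gamma\mu .$$

A *dyadic rectangle of level $j$* is a set $\Delta=\Delta'\times\Delta''$, where $\Delta'=\{t2^j+1,\dots,(t+1)2^j\}$ and $\Delta''$ is a dyadic subinterval of $[0,1)$. In Lemmas 3–6, $N$ is a power of $2$ and $Q_N=\{1,\dots,N\}\times[0,1)$. Shannon entropy is denoted by $H$ and mutual information by $\mathcal I$.

**Lemma 1.** *For each $q\ge1$ there are variables $U_i^q$, on an enlarged space, such that $\{(U_i,\zeta_i,U_i^q)\}$ is stationary, $P(U_i^q\ne U_i)\le\beta_1(q)$, and the $U_i^q$ are i.i.d. uniform along each residue class modulo $q$.*

**Proof.** Let $\{\omega_i\}$ be i.i.d. uniform and independent of the data. Berbee's lemma ([1]; [14, Lemma 5.1]) gives a measurable function $U_0^q$ of $((X_j)_{j\le-q},U_0,\omega_0)$ which is uniform, is independent of $(X_j)_{j\le-q}$, and differs from $U_0$ with probability at most $\beta_1(q)$. Define $U_i^q$ by shifting. It is independent of $(X_j,\omega_j)_{j\le i-q}$, and hence of $(U_j^q)_{j\le i-q}$. □

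The next lemma is standard; compare [15] for the use of such bounds against selection bias.

**Lemma 2.** (i) *Let $V_1,\dots,V_n$ be i.i.d. uniform. Let $\psi$ be a random element of a finite set of bounded Borel functions, depending on the $V_i$ in any way. Then*

$$E\sum_i\psi(i,V_i)\le H(\psi)+E\sum_i\int_0^1(e^{\psi(i,u)}-1)\,du.$$

(ii) *Let $\mathcal S$ be a random subset of a finite set $\mathcal A$, each of its members carrying a random sign. For any $\ell:\mathcal A\to[0,\infty)$, the signed set satisfies*

$$H(\mathcal S)\le E\sum_{\Delta\in\mathcal S}\ell(\Delta)+2\sum_{\Delta\in\mathcal A}e^{-\ell(\Delta)}.$$

**Proof.** (i) For each possible value $\varphi$ of $\psi$, put $\pi(\varphi)=P(\psi=\varphi)$ and

$$M(\varphi)=\exp\sum_i\Big\{\varphi(i,V_i)-\int_0^1(e^{\varphi(i,u)}-1)\,du\Big\}.$$

Then $EM(\varphi)\le1$, so $E\{\pi(\psi)M(\psi)\}\le\sum_\varphi\pi(\varphi)EM(\varphi)\le1$. Apply Jensen's inequality to the logarithm.

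(ii) Apply Gibbs' inequality with the distribution proportional to $\prod_{\Delta\in\mathcal S}e^{-\ell(\Delta)}$. Its normalizing constant is $\prod_{\Delta\in\mathcal A}(1+2e^{-\ell(\Delta)})$. □

We need a dyadic form of the covering lemma of Córdoba and Fefferman [5].

**Lemma 3.** *A finite family of dyadic rectangles in $Q_N$, with union $B$, has a subfamily $\mathcal S$ whose members of equal level are disjoint and for which, with $\Phi=\sum_{\Delta\in\mathcal S}1_\Delta$,*

$$|B|\le2\sum_{\Delta\in\mathcal S}|\Delta|,\qquad |\{\Phi\ge s\}|\le2^{1-s}N\quad(s=1,2,\dots). \tag{3.1}$$

**Proof.** List the rectangles by decreasing level, and within a level by decreasing $|\Delta''|$. Keep a rectangle if those already kept cover at most half of it. An earlier rectangle meeting $\Delta$ has a time side containing $\Delta'$, so the proportion of $\Delta''$ covered is the same at each time $i\in\Delta'$. Two intersecting rectangles of equal level are nested, so they are not both kept.

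Fix $i$, and let $S_i$ be the section of $\bigcup\mathcal S$ at time $i$. The section of $B$ is a union of dyadic intervals, each at least half covered by $S_i$. Passing to the maximal ones shows that its length is at most $2|S_i|$. This gives the first inequality.

Now consider the kept rectangles with $i\in\Delta'$. If two of their intervals $\Delta''$ meet, the earlier is strictly inside the later, since otherwise the later rectangle would be wholly covered. Thus the intervals are distinct, and those strictly inside a given one cover at most half of it. Induction on $s$ gives $|\{u:\Phi(i,u)\ge s\}|\le2^{1-s}$. □

The following lemma takes the place of any mixing condition on the responses.

**Lemma 4.** *For each $\varepsilon>0$ there are $\delta>0$ and $j_0$ such that the following holds for all large $N$. Let $w$ be a random element of a finite set of Borel functions $Q_N\to[-1,1]$, each constant in $i$ on dyadic blocks of length $2^{j_0}$. If $H(w)\le\delta N$, then $E\int w\,d\sigma\le8\varepsilon N$.*

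**Proof.** By (2.4), there is a power $q$ of $2$ with $\beta_1(q)\le\varepsilon$. Put $\delta=\varepsilon^2/q$. Let $\mathbf V$ and $\boldsymbol\zeta$ be the vectors of $V_i=U_i^q$ and of $\zeta_i$ over $n$ consecutive indices in one residue class. Let $\mathbf V_r$ record the dyadic cell of length $2^{-r}$ containing each $V_i$, and put $\mathbf V_\infty=\mathbf V$.

For each $r\le\infty$, the numbers $H_n(r)=H(\boldsymbol\zeta|\mathbf V_r)$ are subadditive in $n$, so $H_n(r)/n$ tends to its infimum over $n$. Also $H_n(r)\downarrow H_n(\infty)$ by martingale convergence. Interchanging the infima over $n$ and $r$, we can fix $r$ such that

$$\mathcal I(\boldsymbol\zeta;\mathbf V|\mathbf V_r)=H_n(r)-H_n(\infty)\le\varepsilon^2n\quad\text{for all large }n.$$

We may also require $\int_0^1|\mu-\bar\mu|\le\varepsilon$, where a bar denotes averaging in $u$ over cells of length $2^{-r}$.

Take a residue class in $\{1,\dots,N\}$, so that $n=N/q$. Given $\mathbf V_r$, the $V_i$ are independent and uniform on their cells. The chain rule therefore gives

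$$\sum_i\mathcal I((\boldsymbol\zeta,w);V_i|\mathbf V_r)\le\mathcal I((\boldsymbol\zeta,w);\mathbf V|\mathbf V_r)\le\varepsilon^2n+H(w)\le2\varepsilon^2n.$$

The $i$th term on the left is the Kullback–Leibler divergence of the law of $(\boldsymbol\zeta,w,\mathbf V_r,V_i)$ from the law obtained by redrawing the last coordinate uniformly in its cell. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_i\big|E\,\zeta_i(w-\bar w)(i,V_i)\big|\le(2n\cdot2\varepsilon^2n)^{1/2}=2\varepsilon n.$$

Sum over the $q$ classes. Replacing $V_i$ by $U_i$ costs at most $4\varepsilon N$. Moreover, $|\int(w-\bar w)\mu|=|\int w(\mu-\bar\mu)|\le\varepsilon N$. Hence $E\int(w-\bar w)\,d\sigma\le7\varepsilon N$.

Finally, $\bar w$ is constant on dyadic rectangles with sides $2^{j_0}$ and $2^{-r}$. By stationarity,

$$E\int\bar w\,d\sigma\le N\sum_{J}2^{-j_0}E\big|\sigma(\{1,\dots,2^{j_0}\}\times J)\big|,$$

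where $J$ runs over the $2^r$ cells. By the mean ergodic theorem this is at most $\varepsilon N$ for a suitable $j_0$. □

Let $q_j$ be the power of $2$ in $[m_{2^j},2m_{2^j})$. By (2.4) and monotonicity, $\sum_j\beta_1(q_j)<\infty$. For an integer $K\ge3$, let $\mathcal A$ be the finite family of dyadic rectangles in $Q_N$ whose level $j$ and area satisfy

$$j\ge K,\qquad|\Delta|\ge Kq_j\log j. \tag{3.2}$$

Fix $0<\lambda<1/2$. Call $\Delta$ *bad* if $|\sigma(\Delta)|>\lambda|\Delta|$, and let $B_{K,N}$ be the union of the bad members of $\mathcal A$.

**Lemma 5.** $\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}N^{-1}E|B_{K,N}|=0.$

**Proof.** Apply Lemma 3 to the bad members of $\mathcal A$, and give each $\Delta\in\mathcal S$ the sign of $\sigma(\Delta)$. Let $W$ be the sum of the signed indicators. For an integer $M\ge1$, let $W^M=\max(-M,\min(W,M))$. Since $|W-W^M|\le(\Phi-M)_+$, (3.1) yields

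$$\frac\lambda2|B_{K,N}|\le\int W\,d\sigma\le\int W^M\,d\sigma+\sum_{i=1}^N(\Phi(i,U_i)-M)_++2^{1-M}N. \tag{3.3}$$

For $q=1,2,4,\dots$, let $\mathcal S_q$ be the signed subfamily whose levels satisfy $q_j\ge q$. Apply Lemma 2(ii) to $\mathcal S_q$, within the corresponding part of $\mathcal A$, with $\ell(\Delta)=2\log j$. Since $\sum_{q\le q_j}q<2q_j$,

$$\sum_qqH(\mathcal S_q)\le E\sum_{\Delta\in\mathcal S}4q_j\log j+\sum_{\Delta\in\mathcal A}\frac{4q_j}{j^2}\le\frac{8N}K+\frac{8N}K. \tag{3.4}$$

For the first sum we used (3.2) and $\sum_{\mathcal S}|\Delta|\le2N$. For the second, note that at a given level there are at most $N/2^t$ rectangles of area $2^t$. Thus $\mathcal A$ has at most $2N/(Kq_j\log j)$ members of level $j$.

In particular $H(W^M)\le16N/K$. Given $\varepsilon>0$, Lemma 4 applies to $W^M/M$ when $K$ and $N$ are large, and gives

$$E\int W^M\,d\sigma\le8M\varepsilon N. \tag{3.5}$$

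To bound the sum in (3.3), put $\Phi_q=\sum_{\Delta\in\mathcal S_q}1_\Delta$ and

$$\Psi_q=(\Phi_q-M)_+-(\Phi_{2q}-M)_+ .$$

Then $\sum_q\Psi_q=(\Phi-M)_+$, and $\Psi_q$ is determined by $\mathcal S_q$. Since members of equal level are disjoint, $0\le\Psi_q\le\nu_q$, where $\nu_q$ counts the $j\in[K,\log_2N]$ with $q_j=q$. Replace $U_i$ by $U_i^q$, and apply Lemma 2(i) to $\Psi_q/2$ on each residue class modulo $q$. We obtain

$$E\sum_{i=1}^N\Psi_q(i,U_i)\le N\nu_q\beta_1(q)+2qH(\mathcal S_q)+2E\int(e^{\Psi_q/2}-1).$$

The function $e^t-1$ is superadditive on $[0,\infty)$, so (3.1) gives

$$\sum_q\int(e^{\Psi_q/2}-1)\le\int(e^{(\Phi-M)_+/2}-1)\le N\sum_{s\ge1}e^{s/2}2^{1-M-s}\le10\cdot2^{-M}N.$$

Combining these bounds with (3.3)–(3.5),

$$\frac{\lambda}{2N}E|B_{K,N}|\le8M\varepsilon+\sum_{j\ge K}\beta_1(q_j)+\frac{32}K+22\cdot2^{-M}.$$

Let $N\to\infty$, $K\to\infty$, $\varepsilon\to0$ and $M\to\infty$, in this order. □

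We pass to a pointwise statement by transference, as in Calderón [4].

**Lemma 6.** *For Lebesgue almost every $u$,*

$$\sup_J\frac{|\sigma(\{1,\dots,n\}\times J)|}{n|J|}\to0\quad\text{a.s.},$$

*where $J$ runs over all intervals in $[0,1)$ whose closure contains $u$ and for which $n|J|\ge k_n$.*

**Proof.** Fix $\lambda$, $K$ and $n_0\le n_1$. Call $(t,u)$ *exceptional* if $|\sigma(\Gamma)|>12\lambda|\Gamma|$ for some $\Gamma=\{t,\dots,t+n-1\}\times J$, with $n_0\le n\le n_1$ and $J$ as in the statement. This defines a projection of a Borel set, which is measurable after completion.

Given such a $\Gamma$, tile the strip by dyadic rectangles whose time side has length in $(\lambda n/2,\lambda n]$ and whose other side has length in $(\lambda|J|/2,\lambda|J|]$. Let $\Gamma^-$ be the union of the tiles inside $\Gamma$, and $\Gamma^+$ the union of those meeting it. Then $|\Gamma^+|\le4|\Gamma|$ and $|\Gamma^+\setminus\Gamma^-|\le8\lambda|\Gamma|$. Because $\sigma(\cdot)\ge-|\cdot|$,

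$$\sigma(\Gamma^-)-8\lambda|\Gamma|\le\sigma(\Gamma)\le\sigma(\Gamma^+)+8\lambda|\Gamma|.$$

It follows that some tile in $\Gamma^+$ is bad. Its area is at least $\lambda^2k_n/4$, while $q_j\log j\le2m_n\log\log_2n$. By (2.4), it satisfies (3.2) once $n_0=n_0(K,\lambda)$ is large. If $1\le t\le N-n_1$, it therefore lies in $B_{K,N}$.

Thus $B_{K,N}$ fills at least the fraction $\lambda^2/16$ of a rectangle whose closure contains $(t,u)$. The maximal operator over such rectangles is bounded on $L^2$, being dominated by the composition of two one-dimensional Hardy–Littlewood operators. So these exceptional points have measure at most $C\lambda^{-4}|B_{K,N}|$. By stationarity,

$$\int_0^1P((1,u)\text{ is exceptional})\,du\le\frac{C\lambda^{-4}}{N-n_1}E|B_{K,N}|.$$

Let $N\to\infty$, then $n_1\to\infty$, then $K\to\infty$. By Lemma 5, the upper limit of the supremum in the statement is at most $12\lambda$ a.s., for almost every $u$. Finally let $\lambda\to0$ along a sequence. □

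The last two lemmas supply the examples. First we extract slowly changing random bits from an i.i.d. uniform sequence $\{X_i\}$. Given integers $1\le T_1<T_2<\cdots$, consider the disjoint intervals

$$C_l=(2^{-l},\,2^{-l}+2^{-l}/T_l).$$

Label the four quarters of each $C_l$ by the elements of $\{0,1\}^2$. Let $(\varepsilon_i^l,\eta_i^l)$ be the label of the quarter hit at the last visit of $\{X_j\}$ to $C_l$ strictly before time $i$.

**Lemma 7.** *For each $i$, the bits $\varepsilon_i^l,\eta_i^l$ $(l\ge1)$ are fair, mutually independent, and independent of $X_i$. With probability at least $1-2^{-l}$, the pair $(\varepsilon_i^l,\eta_i^l)$ is constant for $1\le i\le T_l$.*

**Proof.** Condition on which $C_l$, if any, contains each $X_j$ with $j<i$. The last visits then occur at known distinct times, and their positions are independent and uniform. For the second assertion, the probability that one of $X_1,\dots,X_{T_l}$ lies in $C_l$ is at most $2^{-l}$. □

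Next we construct sequences with repeated observations. Let $E_0=\{0\}$, and let $E_1,E_2,\dots$ be finite sets of nonnegative integers containing $0$. Let $e_s\ge0$ with $\sum_{s\ge1}e_s\le1$. Take mutually independent variables $s_t,\xi_t,\chi_t$ $(t\in\mathbb Z)$. Here $\xi_t$ and $\chi_t$ are uniform, and the *type* $s_t$ equals $s\ge1$ with probability $e_s/|E_s|$ and equals $0$ otherwise.

Say that $t$ *claims* the times in $t+E_{s_t}$. Each time $i$ has at least one claimant, and a.s. finitely many. Its *winner* is the earliest claimant of the highest type. Set $(X_i,Z_i)=(\xi_t,\chi_t)$, where $t$ is the winner of $i$.

This sequence is a factor of an i.i.d. sequence, so it is stationary and ergodic. The pair $(X,Z)$ is uniform on the square, and each $Z_i$ is independent of $\mathcal X$. Put

$$e(n)=\sum_{s:\ \max E_s\ge n}e_s.$$

**Lemma 8.** (i) *$\beta_1(n)\le2e(n)$. If each $E_s$ consists of consecutive integers, the sequence is $2e(\cdot)$-regular.*

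(ii) *Let $k_n\to\infty$ be integers with $k_n=o(n)$. Suppose that for large $s$ there are finite sets $\mathcal T_s\subset\mathbb Z$ and integers $n=n(s,t)$, $t\in\mathcal T_s$, with $\min_tn(s,t)\to\infty$ and*

$$|(t+E_s)\cap[1,n]|\ge k_n,\qquad\sum_s\frac{e_s}{|E_s|}\sum_{t\in\mathcal T_s}\frac{k_n}n=\infty. \tag{3.6}$$

*Then, for every $x_0\in(0,1)$, a.s. every point of $[0,1]$ is a limit point of $\hat\theta_{n,k_n}$.*

**Proof.** (i) The probability that some $t\le0$ claims $n$ is at most $e(n)$. Off this event, $X_n$ agrees with its version computed from claimants $t\ge1$ only, and that version is independent of the past. This gives $\beta_1(n)\le2e(n)$.

If the $E_s$ consist of consecutive integers, the same argument applies to the whole future $(X_i,Z_i)_{i\ge n}$. Given $\mathcal X$, the partition of $\mathbb Z$ by winners is known, and the responses are independent across its classes. So the second variable in (2.1) vanishes unless a class meets both $(-\infty,0]$ and $[n,\infty)$. This has probability at most $e(n)$.

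(ii) Choose $0<\delta_s\to0$ so slowly that the series in (3.6) still diverges after its $s$th term is multiplied by $\delta_s$. Fix an open interval $D\subset(0,1)$ with rational endpoints, and for $t\in\mathcal T_s$ put

$$A_{s,t}=\{s_t=s,\ |\xi_t-x_0|\le\delta_sk_n/n,\ \chi_t\in D\}.$$

Any two of these events are disjoint or independent, and their probabilities have infinite sum.

Fix $k_n$ times in $(t+E_s)\cap[1,n]$ and condition on $A_{s,t}$. The expected number of these times lost to other claimants is at most $k_n\sum_{s'\ge s}e_{s'}$. The expected number of $i\in[1,n]$ won by other claimants and having $Y_i\le\delta_sk_n/n$ is at most $2\delta_sk_n$. The sum of these two counts bounds the number of the $k_n$ nearest neighbors not won by $t$. By Markov's inequality,

$$P(\hat\theta_{n,k_n}\ne\chi_t\mid A_{s,t})\to0\quad(s\to\infty),\quad\text{uniformly in }t.$$

Let $N_S$ count the events $A_{s,t}$ with $s\le S$ that occur, and let $N_S'$ count those that occur with $\hat\theta_{n,k_n}\notin D$. Then $\operatorname{Var}N_S\le EN_S\to\infty$ and $EN_S'=o(EN_S)$. So $N_S-N_S'\to\infty$ in probability, and a.s. by monotonicity. Hence $\hat\theta_{n,k_n}\in D$ infinitely often. □

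## 4. Proofs

**Proof of Theorem 1.** Use Lemma 7 with $T_l\ge2^{6(l+2)}$ so large that

$$r_n+n^{-1/6}\le5^{-l-1}\quad\text{for }n>T_l. \tag{4.1}$$

Let $\mathcal N'=\mathcal N+\frac12\mathbb Z$, choose $y_0\in(0,\frac12)\setminus\mathcal N'$, and put $O_1=\mathbb R\setminus(y_0+\frac12\mathbb Z)$. We define decreasing open sets $O_s\supset\mathcal N'$ of period $\frac12$. Given $O_s$, divide it into the shells

$$S_{s,l}=\{y:2^{-l}<\operatorname{dist}(y,O_s^c)\le2^{-l+1}\},\qquad l\ge1.$$

The measure with density $T_l$ on $S_{s,l}$ is locally finite on $O_s$ and vanishes on $\mathcal N'$. By outer regularity we can choose $O_{s+1}$ so that

$$\sum_lT_l\,|O_{s+1}\cap S_{s,l}\cap(0,1)|\le2^{-s}. \tag{4.2}$$

Put $\ell(y)=l$ on $S_{s,l}\setminus O_{s+1}$, and $\ell(y)=1$ at points lying in none of these sets. Let $\iota$ be the indicator of $(y_0,y_0+\frac12)$. Writing $\langle\cdot\rangle$ for the fractional part, define

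$$\Theta_i=\sum_l2^{-l}\varepsilon_i^l,\qquad D_i=\iota(X_i)+\eta_i^{\ell(X_i)}\bmod2,\qquad V_i=\frac{D_i+\langle2X_i+\Theta_i\rangle}2.$$

Let $\{B_i\}$ be i.i.d. Bernoulli variables with mean $p$, independent of $\mathcal X$, and set

$$Z_i=\begin{cases}p-pV_i,&B_i=1,\\ p+(1-p)V_i,&B_i=0.\end{cases}$$

Given $X_i$, the variable $V_i$ is uniform by Lemma 7. Thus $(X_i,Z_i)$ is uniform on the square, and the sequence belongs to $\mathcal C$. Given $(X_j)_{j<i}$, the values $X_i=y$ and $X_i=y+\frac12$ produce the same fractional part and opposite values of $D_i$, so $V_i$ is again uniform. Hence $\{V_i\}$ and $\{Z_i\}$ are i.i.d.

Fix $x_0\in(0,1)$. Here $\theta=p$, $\rho=0$, and $\Lambda_{n,k}$ is an average of $k$ of the variables $p-B_i$, selected independently of $\{B_i\}$. Call $i\in[1,n]$ *near* if $Y_i\le n^{-1/6}$. Hoeffding's inequality and the Borel–Cantelli lemma give the following a.s., for all large $n$ and all $k\in I_n$, $h\in J_n$: each estimator equals $Z_i$ for some near $i$, and the linear terms are at most $n^{-1/6}$ in absolute value. Consequently all four quantities in the theorem have absolute value at least

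$$\min(p,1-p)\min_{i\text{ near}}V_i-n^{-1/6}. \tag{4.3}$$

By Lemma 7, a.s. for all large $l$, every bit of index at least $l$ is constant on $1\le i\le T_l$.

We prove (2.3) first. Since $\Theta_1$ is uniform, the Borel–Cantelli lemma shows that a.s.

$$\operatorname{dist}(2x_0+\Theta_1,2^{-l}\mathbb Z)\ge4^{-l}\quad\text{for all large }l.$$

Let $T_{l-1}<n\le T_l$ with $l$ large. Then $\Theta_i-\Theta_1\in2^{-l}\mathbb Z$ for $1\le i\le n$, so every near $i$ has $2V_i\ge4^{-l}-2n^{-1/6}$. By (4.1), the bound (4.3) is at least a positive constant times $4^{-l}$, whereas $r_n\le5^{-l}$. This proves (2.3).

Now let $x_0\in\mathcal N$, and define $l_s$ by $x_0\in S_{s,l_s}$. By (4.2), $l_s\to\infty$. Put $n_s=2^{6(l_s+1)}\le T_{l_s-1}$. At sample size $n_s$, each near $i$ has $\iota(X_i)=\iota(x_0)$, and $X_i\in S_{s,l}$ for some $l$ with $|l-l_s|\le1$.

By (4.2), a.s. for all large $s$, there are no $l$ and $1\le i\le T_l$ with $X_i\in O_{s+1}\cap S_{s,l}$. Hence every near $i$ has $|\ell(X_i)-l_s|\le1$. Along a subsequence of $s$ the triples $\{l_s-1,l_s,l_s+1\}$ are disjoint. By independence, a.s. infinitely often the three corresponding bits $\eta_1^l$ all equal $1-\iota(x_0)$. For large such $s$, every near $i$ has $D_i=1$, so $V_i\ge\frac12$. Now (4.3) gives (2.2). □

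**Proof of Theorem 2.** For $|\alpha|\le1$, let $Q(\alpha,\cdot)$ be the quantile function of the density $1+\alpha(z-\frac12)$ on $[0,1]$. Put $\theta^*=Q(1,p)\ne p$. Let $\{X_i\}$ and $\{\omega_i\}$ be independent i.i.d. uniform sequences. A stationary sequence $\alpha_i=\alpha(X_i,X_{i-1},\dots)\in[-1,1]$ generates responses $Z_i=Q(\alpha_i,\omega_i)$. They are conditionally independent given $\mathcal X$, and $(X,Z)$ has density $1+E(\alpha_i|X_i=x)(z-\frac12)$.

Suppose that $\tau_n$ is consistent throughout $\mathcal C$. Start with $T_0=1$ and $\alpha_i^0=0$. Assume that $T_{l-1}$ and $\alpha_i^{l-1}$ have been chosen, with $E(\alpha_i^{l-1}|X_i)=0$. Take a $C^\infty$ function $0\le\psi_l\le1$ with $\psi_l(x_0)=1$ and support of length at most $2^{-l}/T_{l-1}$. The sequence generated by

$$\bar\alpha_i^l=(1-\psi_l(X_i))\alpha_i^{l-1}+\psi_l(X_i)$$

belongs to $\mathcal C$ and has $\theta=\theta^*$. Choose $T_l>T_{l-1}$ such that, for this sequence,

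$$|\tau_{T_l}-\theta^*|<|\theta^*-p|/2 \tag{4.4}$$

with probability at least $1-2^{-l}$. This choice defines $\eta_i^l$, and we put

$$\alpha_i^l=(1-\psi_l(X_i))\alpha_i^{l-1}+\psi_l(X_i)(2\eta_i^l-1).$$

Again $|\alpha_i^l|\le1$ and $E(\alpha_i^l|X_i)=0$.

Almost surely $\alpha_i^l$ is eventually constant in $l$. Its limit $\alpha_i$ generates a member of $\mathcal C$ with uniform density, so $\theta=p$. Suppose that $\eta_i^l=1$ for $1\le i\le T_l$, and that $X_1,\dots,X_{T_l}$ avoid the supports of $\psi_{l+1},\psi_{l+2},\dots$. Then $\alpha_i=\bar\alpha_i^l$ for these $i$. This event has probability at least $\frac12-2\cdot2^{-l}$. Hence (4.4) holds for the limit sequence with probability at least $\frac12-3\cdot2^{-l}$, which contradicts consistency. □

**Proof of Theorem 3.** Apply Lemma 6 for every rational $z$ and for $z=\infty$, with $k_n/s$ in place of $k_n$ for every $s=1,2,\dots$. For almost every $x_0$, the point $u=F(x_0)$ satisfies all these conclusions, is a Lebesgue point of each $\mu$, and has $\mu(u)=G(z|x_0)$. We may also assume $F'(x_0)=f(x_0)>0$.

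For $k_n\le k\le k_n'$, let $J$ be the interval with endpoints $F(x_0\pm Y_{n,k})$. The $k$ neighbors have $U_i$ in the closure of $J$, and every $i\in[1,n]$ with $U_i$ in the interior is a neighbor.

If $n|J|<k_n/2$, we could enlarge $J$ to an interval of length $k_n/(2n)$ containing at least $k_n$ sample points. For large $n$ this contradicts the case $z=\infty$. So Lemma 6 applies to both the interior and the closure of $J$ and gives, uniformly in $k$,

$$\frac k{n|J|}\to1,\qquad\hat G_{n,k}(z)-\frac1{|J|}\int_J\mu\to0.$$

Since $k_n'=o(n)$, we have $|J|\to0$, and therefore $\hat G_{n,k}(z)\to G(z|x_0)$ for rational $z$. Monotonicity and the continuity of $G$ give (2.5), and with it the convergence of $\hat\theta_{n,k}$ to a unique quantile.

The interval with endpoints $F(x_0\pm h/2)$ gives in the same way $K_n(h)/(nhf(x_0))\to1$, uniformly for $k_n\le nh\le k_n'$. Thus eventually $K_n(h)\in[k_n/s,sk_n']$ for some fixed $s$, and the preceding argument covers that range. □

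**Proof of the Corollary.** Condition III implies ergodicity of the pairs. To see this, let $u,u'$ be bounded functions of finitely many $X_i$, let $v,v'$ be bounded functions of finitely many $Z_i$, and let $T$ be the shift. The bound on the second variable in (2.1) gives

$$E[uv\cdot(u'v')\circ T^n]=E\big[uE(v|\mathcal X)\cdot(u'E(v'|\mathcal X))\circ T^n\big]+o(1).$$

The right side tends to $E(uv)E(u'v')$, because $\{X_i\}$ is mixing. Such products span a dense subspace of $L^2$, so the sequence of pairs is ergodic.

Theorem 3, with $k_n=n^{1/2}$ and $k_n'=n^{9/10}$, shows that both estimators converge uniformly. The bias terms tend to zero, so it remains to treat $\Lambda_{n,k}$.

For small $\varepsilon>0$, Condition II gives $G^*(\theta-\varepsilon|y)<p<G^*(\theta+\varepsilon|y)$ when $y$ is small. By Condition I and the ergodic theorem, $Y_{n,k}\to0$ uniformly for $k\le k_n'$. Hence eventually

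$$1(Z_{n,i}>\theta+\varepsilon)\le1(Z_{n,i}^*>\theta)\le1(Z_{n,i}>\theta-\varepsilon)\qquad(i\le k_n').$$

Now (2.5) gives $\Lambda_{n,k}\to0$ uniformly on $[k_n,k_n']$, and (2.6) follows. The last assertion follows from this and (2.2). □

**Proof of Theorem 4.** We may assume $\gamma\le1$. In each case we verify the hypotheses of Lemma 8.

(i) Put $\gamma_j=\gamma(2^j)$. Then $\sum_jj(\gamma_j-\gamma_{j+1})=\sum_j\gamma_j=\infty$. Choose $\delta_j\downarrow0$, with $j^{-1/2}\le\delta_j\le1$, such that $\sum_j\delta_jj(\gamma_j-\gamma_{j+1})=\infty$. Set $j_1=1$ and $j_{s+1}=j_s+\lceil\delta_{j_s}j_s\rceil$. Then $j_{s+1}/j_s\to1$ and $j_{s+1}-j_s\to\infty$. Since $\delta_jj\le2(j_{s+1}-j_s)$ for $j_s\le j<j_{s+1}$,

$$\sum_s(j_{s+1}-j_s)e_s=\infty,\qquad\text{where }e_s=\tfrac12(\gamma_{j_s}-\gamma_{j_{s+1}}). \tag{4.5}$$

Let $E_s=\{0,\dots,2^{j_s}-1\}$. By telescoping, $2e(n)\le\gamma(n)$. Put $n_s=\lceil2^{5j_s/4}\rceil$ and $k_n=2^{j_s}$ for $n_s\le n<n_{s+1}$. This sequence is nondecreasing, and $k_n=n^{4/5+o(1)}$.

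Take $\mathcal T_s=\{t:n_s\le t<n_{s+1}/2\}$ and $n(s,t)=2t$. Then $t+E_s\subset[1,n]$ and $|E_s|=k_n$. The $s$th term of the series in (3.6) is $e_s\sum_{t\in\mathcal T_s}1/(2t)$, which has order $e_s(j_{s+1}-j_s)$. The series diverges by (4.5).

(ii) Here an observation is repeated along a Cantor-like set of dimension $4/5$, so that it matters at many sample sizes. Let $E_s$ consist of the integers in $[0,32^s)$ whose digits in base $32$ are all less than $16$. Put $e_s=\frac12\{\gamma(32^s)-\gamma(32^{s+1})\}$. Then $|E_s|=16^s$, $2e(n)\le\gamma(n)$ and $\sum_sse_s=\infty$.

Let $s/2<l\le s$, and let $v$ be one of the $16^{s-l}$ multiples of $32^l$ in $E_s$. The set $E_s$ has $16^l$ points in $[v,v+32^l/2)$ and none in $[v-32^l/2,v)$. Include in $\mathcal T_s$ every $t$ with

$$32^l/4<t+v\le32^l/2,$$

and put $n(s,t)=32^l$. The least positive element of $t+E_s$ is then $t+v$, so $t$ determines $v$ and $l$. Also $|(t+E_s)\cap[1,n]|\ge16^l=k_n$, and

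$$\sum_{t\in\mathcal T_s}\frac{k_n}n=\sum_{s/2<l\le s}16^{s-l}\cdot\frac{32^l}4\cdot2^{-l}\ge\frac s8|E_s|.$$

Thus (3.6) holds.

(iii) Let $E_s=\{0,\dots,2^s-1\}$ and $e_s=c_02^{-s/A}$ with $c_0>0$ small. Then $e(n)=O(n^{-1/A})$. Take

$$\mathcal T_s=\{t:2^s\le t\le\tfrac12\exp(2^{s/A})\},\qquad n(s,t)=2t.$$

We have $t+E_s\subset[1,n]$ and $k_n\le2^s$. The sum $\sum_{t\in\mathcal T_s}k_n/n$ has order $2^{s+s/A}$, so the terms of the series in (3.6) are eventually bounded away from zero. □
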